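\documentclass[11pt,leqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\mathbf{#1}}}
\newcommand{\C}[1]{{\mathcal{#1}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title[A Sharp Threshold for Finding Planted Cliques]{A Sharp Threshold for
Finding Planted Cliques from Perturbed Gradients of Regularized
Motzkin--Straus Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large a planted clique must be before a first-order method applied
to a regularized Motzkin--Straus program can find it quickly. Each vertex of
$G(n,1/2)$ joins the clique with probability $k/n$. The gradient at $\m{x}$ is
returned with error $\sigma\m{Wx}$, where $\m{W}$ is a Gaussian matrix drawn
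once and $\sigma>0$ is any fixed constant. We prove that the threshold is
$k=\sqrt{(1+\sigma^2)n/e}$. If $k$ exceeds this value by a constant factor,
$O(\log\log n)$ gradients recover the clique with any prescribed probability
less than one. If $k$ falls short of it by a constant factor or more, then
$n^{1-o(1)}/k$ gradients are needed to find even one vertex of the clique, and
this is tight for $k\ge\log^2 n$. The lower bound holds for every regularizer
that is independent of the graph and for every adaptive method, with unlimited
computation between gradient evaluations.
\end{abstract}

\maketitle

\section{Introduction.}

Consider a simple graph $G$ with vertex set $\C{V}=[n]$ and adjacency matrix
$\m{A}$, and write $\omega(G)$ for the size of its largest clique. Motzkin and
Straus \cite{MS} proved that the maximum of $\m{x}\tr\m{Ax}$ over the simplex
$\Delta=\{\m{x}\ge\m{0}:\m{1}\tr\m{x}=1\}$ equals $1-1/\omega(G)$. Extending
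work of Bomze \cite{Bomze}, Hungerford and Rinaldi \cite{HR} studied the program
\begin{eqnarray}\label{P}
&\max\quad f(\m{x}):=\m{x}\tr\m{Ax}+\Phi(\m{x})\\
&\mbox{subject to}\quad\m{x}\in\Delta\;.\nonumber
\end{eqnarray}
They identified a broad class of regularizers $\Phi$ for which the local
maximizers of (\ref{P}) correspond exactly to the maximal cliques. In their
experiments, which include graphs with hidden cliques, changing $\Phi$ enlarged
the cliques found by a multistart local method. This raises the question of how
much can be achieved by the best regularizer together with the best first-order
method. We answer it for the planted clique model \cite{Jerrum,Kucera}, when
gradients carry an arbitrarily small fixed relative error of the kind
described below.

Let $K\subseteq\C{V}$ contain each vertex independently with probability
$\rho=k/n$. All pairs inside $K$ are edges of $G$, and every other pair is an
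edge independently with probability $1/2$. Let
$\m{S}=2\m{A}-\m{11}\tr+\m{I}$, a matrix with zero diagonal and entries $\pm1$
elsewhere. Some limit on accuracy must be imposed, since one exact gradient at
a point with $x_j\propto2^{-j}$ reveals all of $\m{A}$. We fix $\sigma>0$ and
let the \emph{oracle} answer a query $\m{x}\in\Delta$ with
\[
\nabla f(\m{x})+\sigma\m{Wx}\;.
\]
Here $\m{W}$ is a symmetric matrix, independent of $K$ and $G$, with independent
entries $W_{ij}\sim N(0,1)$ for $i<j$ and $W_{ii}\sim N(0,2)$. The random part
of an entry of $\nabla f(\m{x})$ typically has size $\|\m{x}\|_2$, so $\sigma$
measures relative error. The matrix $\m{W}$ is drawn only once. Thus the error,
like a rounding error, cannot be removed by repeating a query.

A \emph{first-order method} is any randomized procedure that knows $n$, $k$,
$\sigma$ and $\Phi$, and accesses $G$ only by adaptive calls to the oracle. The
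function $\Phi$ is differentiable and independent of $K$, $G$ and $\m{W}$, but
otherwise arbitrary. After known terms are subtracted, a call yields
$\m{Qx}$, where
\[
\m{Q}:=\m{S}+\sigma\m{W}\;.
\]
Two calls yield $\m{Qx}$ for any $\m{x}\in\mathbb{R}^n$, and hence also the
correspondingly perturbed function values and Hessian--vector products.
The definition covers Frank--Wolfe, projected gradient, replicator and
quasi-Newton iterations, with restarts and with adaptive changes of $\Phi$.

\begin{theorem}\label{main}
Fix $\sigma>0$, $\kappa>0$ and $\epsilon\in(0,1/2)$, and let
$\kappa_\sigma=\sqrt{(1+\sigma^2)/e}$.
\begin{itemize}
\item[{\rm 1.}] Suppose that $\kappa<\kappa_\sigma$ and
$1\le k\le\kappa\sqrt n$. Let a first-order method make at most
$n^{1-\epsilon}/k$ calls and output at most $n^{1-\epsilon}/k$ vertices. Then
with probability $1-o(1)$ none of these vertices belongs to $K$.
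\item[{\rm 2.}] Suppose that $\kappa>\kappa_\sigma$ and $k=\kappa\sqrt n$. Then
some first-order method makes $O(\log\log n)$ calls and, for large $n$, outputs
$K$ with probability at least $1-\epsilon$.
\item[{\rm 3.}] Suppose that $k\ge\log^2n$. Then some first-order method makes
$O((n/k)\log n)$ calls and outputs $K$ with probability $1-o(1)$.
\end{itemize}
\end{theorem}

So the number of gradients required jumps from $O(\log\log n)$ to
$n^{1/2+o(1)}$ as $\kappa$ decreases through $\kappa_\sigma$, and no regularizer
moves this threshold. As $\sigma\to0$ the threshold tends to $k=\sqrt{n/e}$.
For the program (\ref{P}), Part 1 has the following consequence.

\begin{corollary}\label{cor}
Under the assumptions of Part 1 on $k$ and on the number of calls, let the
method output a point $\m{x}\in\Delta$. Then with probability $1-o(1)$,
\[
\m{x}\tr\m{Ax}\le1-\frac{1}{3\log_2n}\;.
\]
In particular, a clique returned by the method has at most $3\log_2n$ vertices
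with probability $1-o(1)$.
\end{corollary}

Cliques of size $\kappa\sqrt n$ can be found in polynomial time for every
$\kappa>0$ \cite{AKS}; see \cite{KM} for recent algorithms and \cite{GJX} for a
discrete gradient descent. The constant $1/\sqrt e$ was discovered by Deshpande
and Montanari \cite{DM}. They attained it in nearly linear time by message
passing, and showed that local algorithms cannot improve on it in a sparse
analogue of the problem. Part 2 adapts their positive result to our oracle.
Part 3 adapts the sampling algorithm of \cite{RS,RWYZ}. The main new result is
Part 1.

Several earlier lower bounds are close to it. In rank-one estimation with
Gaussian noise, message passing is optimal among first-order methods with
Lipschitz updates, provided that the number of iterations stays fixed as
$n\to\infty$ \cite{CMW,MW}. Simchowitz, El Alaoui and Recht \cite{SER} allow
arbitrary adaptive matrix--vector queries, for a Gaussian matrix with a
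uniformly distributed spike. We borrow their orthogonalization and their idea
of truncating likelihood ratios. For planted cliques, lower bounds are known
for edge queries \cite{RS}, for unperturbed linear queries of bounded bit length
\cite{RWYZ}, and for broadcast protocols on directed graphs \cite{CG}. These
bounds do not locate a constant in front of $\sqrt n$. To our knowledge, Part 1
is the first lower bound for planted cliques that reaches the message passing
threshold and holds against polynomially many adaptive gradient evaluations.

The rest of the paper is arranged as follows. Section 2 proves Part 1 and
Corollary \ref{cor}. Section 3 gives the methods of Parts 2 and 3. Section 4
discusses what remains open.

{\bf Notation.}
$\m{v}$ is the $0$--$1$ indicator vector of $K$, $\m{e}_j$ is the $j$th unit
vector, and $\gamma:=1+\sigma^2$. Gradients are column vectors. $\|\cdot\|$
denotes the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm.
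$\m{B}[J]$ is the principal submatrix of $\m{B}$ indexed by $J$, and
$1[\cdot]$ is an indicator. Logarithms without a subscript are natural.
Implicit constants may depend on $\sigma$, $\kappa$ and $\epsilon$. The
estimates of Section 2 are uniform in $k$ and in the method, and $n$ is always
assumed to be large.

\section{The lower bound.}

Throughout this section the assumptions of Part 1 are in force. Set
\[
\theta=e\kappa^2/\gamma<1\;,\qquad\zeta=\epsilon/100\;,\qquad
T=2\lfloor n^{1-\epsilon}/k\rfloor\;,\qquad p=\rho n^{3\zeta}\;,
\]
\[
b=n^{-1/2+4\zeta},\qquad\lambda=n^{1/2-5\zeta},\qquad
\delta=n^{-1/2+9\zeta},\qquad\ell=n^{-1/2-21\zeta}.
\]
We will repeatedly use the bounds
\begin{equation}\label{small}
pT\le2n^{-97\zeta}\qquad\mbox{and}\qquad p\le\kappa n^{-1/2+3\zeta}\;.
\end{equation}

The proof proceeds through a sequence of intermediate results. We define a
potential that measures the overlap between $K$ and the span of the queries.
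Assuming that it has not yet exceeded $1$, we show that the localized part of a
query contributes $o(1)$ to it, and that the remaining part contributes at most
about $\sqrt\theta$. As $\theta<1$, the potential never exceeds $1$.

\subsection{The potential.}

\begin{lemma}\label{reduction}
It suffices to prove Part 1 for deterministic procedures of the following form.
For $t=1,\ldots,T$ the procedure chooses $\m{z}_t$ as a function of
$\m{y}_1,\ldots,\m{y}_{t-1}$ and receives
\begin{equation}\label{true}
\m{y}_t=\m{Sz}_t+\sigma\m{g}_t\;,
\end{equation}
where the $\m{g}_t$ are independent standard Gaussian vectors, independent of
$(K,\m{S})$. The vectors $\m{z}_t$ are orthonormal, and their span contains
$\m{e}_j$ for every output vertex $j$.
\end{lemma}

\begin{proof}
Let the method finish by querying $\m{e}_j$ for each of its output vertices.
It then makes at most $T<n$ queries. By linearity we may orthonormalize them and
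pad them to length $T$.

Let $\m{P}$ be the orthogonal projector onto the complement of the span of
$\m{z}_1,\ldots,\m{z}_{t-1}$. Since $\m{Q}$ is symmetric,
$(\m{I}-\m{P})\m{Qz}_t$ is determined by the earlier answers. The law of $\m{W}$
is orthogonally invariant, so induction on $t$ shows that, given $K$, $\m{S}$
and the past, $\m{PWP}$ is distributed as $\m{PW}'\m{P}$ for an independent copy
$\m{W}'$ of $\m{W}$. Hence $\m{PWz}_t$ is conditionally a centered Gaussian
vector with covariance $\m{P}+\m{z}_t\m{z}_t\tr$. We can therefore simulate
$\m{PQz}_t$ by $\m{Py}_t+\sigma\xi_t\m{z}_t$, where $\xi_t$ is a fresh standard
Gaussian variable. Finally, condition on the $\xi_t$ and on the internal
randomness of the method.
\end{proof}

Fix such a procedure. Let $\m{Z}_t$ and $\m{Y}_t$ be the $n\times t$ matrices
with columns $\m{z}_s$ and $\m{y}_s$, $s\le t$, and let $X_t$ be the range of
$\m{Z}_t$. Let $\ell_j(t)$ be the squared norm of row $j$ of $\m{Z}_t$, so that
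$\sum_j\ell_j(t)=t$. Define
\[
L_t=\{j:\ell_j(t)\le\ell\}\;,\qquad
\|\m{x}\|_{(t)}^2=\sum_{j\in L_t}x_j^2+\sigma^2\|\m{x}\|^2\;,
\]
\[
\Psi_t(K)=\max\Big\{\sum_{j\in K}|x_j|\;:\;\m{x}\in X_t,\
\|\m{x}\|_{(t)}\le1\Big\}\;.
\]
The sets $L_t$ shrink as $t$ grows, so $\Psi_t(K)$ is nondecreasing, with
$\Psi_0(K)=0$. For a given $K$, all of $\m{Z}_t$, $L_t$ and $\Psi_t(K)$ are
determined by $\m{y}_1,\ldots,\m{y}_{t-1}$.

Write $\m{S}=\m{S}^0+\m{E}^K$. Here $\m{S}^0$ is a symmetric matrix with zero
diagonal and independent uniform signs above it, independent of $K$. The matrix
$\m{E}^K$ has entries $1-S^0_{ij}\in\{0,2\}$ for distinct $i,j\in K$, and zeros
elsewhere. Since $\|\m{x}\|_{(t)}^2\le\gamma\|\m{x}\|^2$,
\begin{equation}\label{row}
\Psi_t(K)\le1\quad\Longrightarrow\quad
\mbox{every row of $\m{E}^K\m{Z}_t$ has norm at most $2\sqrt\gamma$}\;.
\end{equation}
From now on we work with the \emph{censored process}
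\begin{equation}\label{censored}
\m{y}_t=\m{S}^0\m{z}_t+\m{d}_t^K+\sigma\m{g}_t\;,\qquad
\m{d}_t^K:=1[\Psi_t(K)\le1]\,\m{E}^K\m{z}_t\;.
\end{equation}
On the event $\Psi_T(K)\le1$ it coincides with (\ref{true}).

\subsection{Localized directions.}

We need two known results.
\begin{itemize}
\item[(F1)] Let $\C{B}$ be an increasing family of subsets of $[n]$. Suppose
that a probability measure supported on $\C{B}$ gives the supersets of each
$J\subseteq[n]$ total mass at most $p_0^{|J|}$. If $Cp_0\log n\le p\le1$, where
$C$ is an absolute constant, then a set containing each element independently
with probability $p$ lies in $\C{B}$ with probability at least $1/2$. This is
the theorem of Frankston, Kahn, Narayanan and Park \cite{FKNP}.
\item[(F2)] Let $\m{H}$ be a sum of independent positive semidefinite
$T\times T$ matrices of norm at most $1$, with $\|\EE\m{H}\|\le1$. Then
$\PP(\|\m{H}\|\ge u)\le T(e/u)^u$ for $u\ge e$. This is the matrix Chernoff
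bound \cite{Tropp}.
\end{itemize}

\begin{proposition}\label{local}
With probability $1-o(1)$ we have
\begin{equation}\label{lev}
\sum_{j\in K}\ell_j(T)\le10pT
\end{equation}
and
\begin{equation}\label{sparse}
\Big(\sum_{j\in J}|x_j|\Big)^2\le p\,(10T+|J|)\,\|\m{x}\|^2\log n
\qquad\forall\;J\subseteq K,\ \m{x}\in X_T\;.
\end{equation}
\end{proposition}

\begin{proof}
Let $\PP_0$ be the law of $(\m{S}^0,\m{Y}_T)$ when $K=\emptyset$. For a fixed
set $K$, let $D_K$ be the density of the law of $(\m{S}^0,\m{Y}_T)$ under
(\ref{censored}) with respect to $\PP_0$. Completing the square gives, for any
sets $K_1,\ldots,K_q$,
\[
\prod_{r=1}^qD_{K_r}=D'\exp\Big(\sigma^{-2}\sum_{r<r'}\sum_{t=1}^T
(\m{d}_t^{K_r})\tr\m{d}_t^{K_{r'}}\Big)\;.
\]
Here $D'$ is the density associated with the drift $\sum_r\m{d}_t^{K_r}$, so
$\EE_0D'=1$. The vector $\m{d}^K_t$ is supported on $K$. Applying (\ref{row})
and the Cauchy--Schwarz inequality one row at a time, we obtain
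\begin{equation}\label{moment}
\EE_0\prod_{r=1}^qD_{K_r}\le
\exp\Big(\beta\sum_{r<r'}|K_r\cap K_{r'}|\Big)\;,\qquad
\beta:=4\gamma/\sigma^2\;.
\end{equation}

Let $\nu$ be the random measure on subsets of $\C{V}$ that gives $K$ the mass
$\rho^{|K|}(1-\rho)^{n-|K|}D_K$, and let $\nu_J$ be the mass of the supersets of
$J$. The average of the right side of (\ref{moment}) over independent
$K_1,\ldots,K_q$, restricted to the event that they all contain $J$, factors
over the vertices. A vertex of $J$ contributes $\rho^qe^{\beta\binom q2}$, and
any other vertex contributes $1+O_q(\rho^2)$. Since $n\rho^2\le\kappa^2$, there
is a constant $C_q$ such that
\[
\EE_0\,\nu_J^q\le C_q(C_q\rho)^{q|J|}\qquad\forall\;J\subseteq\C{V}\;.
\]
Let $\C{N}$ be the event that $\nu_J>(\rho n^\zeta)^{|J|}$ for some
$J\ne\emptyset$. Markov's inequality with $q=\lceil2/\zeta\rceil$ gives
\[
\PP_0(\C{N})\le C_q\sum_{r\ge1}\big(C_q^q\,n^{1-\zeta q}\big)^r=o(1)\;.
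\]

Let $\C{B}$ be the family of sets $K$ that violate (\ref{lev}) or violate
\begin{equation}\label{chern}
\sum_{j\in K}\frac{x_j^2}{\ell_j(T)+p}\le\|\m{x}\|^2\log n
\qquad\forall\;\m{x}\in X_T\;.
\end{equation}
This family is increasing and is determined by $\m{Z}_T$. A random set of
density $p$ violates (\ref{lev}) with probability at most $1/10$. It violates
(\ref{chern}) with probability $o(1)$, by (F2) applied to the matrices
$\m{u}_j\m{u}_j\tr/(\ell_j(T)+p)$, where $\m{u}_j\tr$ is row $j$ of $\m{Z}_T$.

Suppose that $\C{N}$ fails and $\nu(\C{B})\ge n^{-\zeta}$. Then the normalized
restriction of $\nu$ to $\C{B}$ satisfies the hypothesis of (F1) with
$p_0=\rho n^{2\zeta}$, which contradicts the preceding paragraph. Therefore
\[
\PP(K\in\C{B})=\EE_0\,\nu(\C{B})\le
n^{-\zeta}+\big(\PP_0(\C{N})\,\EE_0\nu_\emptyset^2\big)^{1/2}=o(1)\;.
\]
Finally, (\ref{lev}) and (\ref{chern}) imply (\ref{sparse}) by the
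Cauchy--Schwarz inequality.
\end{proof}

\subsection{Delocalized directions.}

The preceding proof used only the oracle error to conceal the clique. To obtain
the sharp constant we must also use the randomness of $\m{S}^0$. We do so by
replacing some of its entries with Gaussian variables, in the manner of
Lindeberg, but with a pointwise comparison of densities.

\begin{lemma}\label{cosh}
There are constants $s_0,C_0>0$ with the following property. Let $a$ be a
uniform sign and $\xi$ a standard Gaussian variable. Then for all
$h\in\mathbb{R}$ and $0\le s\le s_0$,
\[
\EE\,e^{ah-a^2s/2}\le e^{C_0s^2}\,\EE\,e^{\xi h-\xi^2s/2}\;.
\]
\end{lemma}

\begin{proof}
The function $h^2/2-\log\cosh h$ is positive for $h\ne0$. It is asymptotic to
$h^4/12$ at zero and to $h^2/2$ at infinity, so it is at least
$c\min(h^2,h^4)$ for some $c>0$. The logarithm of the ratio of the two
expectations is
\[
\log\cosh h-\frac{h^2}{2(1+s)}+\frac{\log(1+s)-s}{2}
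\;\le\;\frac{sh^2}{2}-c\min(h^2,h^4)\;.
\]
For $s\le2c$ the right side is at most $s^2/(16c)$.
\end{proof}

For the next two lemmas, fix $R\subseteq\C{V}$ with $|R|\le2\delta n$. Let
$\C{P}_t$ be the set of pairs with one vertex in $L_t\cap R$ and the other in
$L_t\setminus R$. For a set $\C{P}$ of pairs, let $\m{S}^{\C{P}}$ be the
symmetric matrix obtained from $\m{S}^0$ by replacing the entries indexed by
$\C{P}$ with independent standard Gaussian variables $\xi$. Let $\varphi$ denote
the density of a matrix with independent $N(0,\sigma^2)$ entries. For an
$n\times n$ matrix $\m{B}$ put
\[
\phi_t(\m{B},\C{P})=\EE_\xi\,
\varphi\big(\m{Y}_t-(\m{S}^{\C{P}}+\m{B})\m{Z}_t\big)\;.
\]
This is a function of $\m{S}^0$ and $\m{Y}_t$. In particular,
$\phi_t(\m{E}^K,\emptyset)$ is the density of $\m{Y}_t$ under (\ref{true}),
given $K$ and $\m{S}^0$. We write $\bar\phi_t$ for the average of $\phi_t$ over
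the entries of $\m{S}^0$ outside $\m{S}^0[R]$. The symbol $\int$ will denote
averaging over $\m{S}^0$ together with Lebesgue integration over $\m{Y}_t$.

The set $\C{P}_t$ depends on the answers, so $\phi_t(\m{B},\C{P}_t)$ need not be
a probability density. The second part of the following lemma bounds its mass.

\begin{lemma}\label{mass}
Let $\m{B}$ be a function of $\m{S}^0[R]$, and let $t\le T$. Then, uniformly in
$R$, $\m{B}$ and $t$,
\begin{itemize}
\item[{\rm 1.}] $\bar\phi_t(\m{B},\emptyset)\le
e^{o(\lambda)}\,\bar\phi_t(\m{B},\C{P}_t)$ at every point;
\item[{\rm 2.}] $\int\phi_t(\m{B},\C{P}_t)\le e^{o(\lambda)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\m{Y}_t$, and hence $\m{Z}_t$. As a function of the entry $a$ of
$\m{S}^{\C{P}}$ at a pair $\{i,j\}$, the integrand defining $\phi_t$ is
proportional to $e^{ah-a^2s/2}$ for some $h$, with
$s=(\ell_i(t)+\ell_j(t))/\sigma^2$. For pairs in $\C{P}_t$ we have
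$s\le2\ell/\sigma^2$. Let $\chi=C_0(2\ell/\sigma^2)^2$. Applying Lemma
\ref{cosh} to one entry at a time gives
\begin{equation}\label{swap}
e^{\chi|\C{P}|}\,\bar\phi_t(\m{B},\C{P})\le
e^{\chi|\C{P}_t|}\,\bar\phi_t(\m{B},\C{P}_t)
\qquad\forall\;\C{P}\subseteq\C{P}_t\;.
\end{equation}
Note that $\chi|\C{P}_t|\le\chi n|R|=O(n^{1/2-33\zeta})=o(\lambda)$.

{\bf Part 1.} Take $\C{P}=\emptyset$ in (\ref{swap}).

{\bf Part 2.} Let $I_t=\int e^{\chi|\C{P}_t|}\bar\phi_t(\m{B},\C{P}_t)$. Neither
$\m{Z}_t$ nor $\C{P}_t$ depends on $\m{y}_t$, so integrating out $\m{y}_t$ gives
\[
I_t=\int e^{\chi|\C{P}_t|}\,\bar\phi_{t-1}(\m{B},\C{P}_t)\le I_{t-1}\;,
\]
where the inequality is (\ref{swap}) at time $t-1$, applied to
$\C{P}_t\subseteq\C{P}_{t-1}$. Hence $I_t\le I_0\le e^{\chi n|R|}$.
\end{proof}

A symmetric $m\times m$ random sign matrix has norm $O(\sqrt m)$ outside an event
of exponentially small probability \cite[Section 4.4]{Vershynin}. So for a
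suitable constant $C_1$, with probability $1-o(1)$,
\begin{equation}\label{regular}
|K|\le2\kappa\sqrt n\qquad\mbox{and}\qquad\|\m{S}^0[K]\|\le C_1n^{1/4}\;.
\end{equation}
Let $\C{A}_t(K)$ be the event that (\ref{regular}) holds, $\Psi_t(K)\le1$, and
$\sum_{j\in K}\ell_j(t)\le10pT$. When $t$ is fixed we abbreviate
$\phi_t(\m{B},\C{P}_t)$ to $\phi(\m{B})$.

\begin{lemma}\label{pair}
Let $K,K'\subseteq R$. At every point $(\m{S}^0,\m{Y}_t)$ at which both
$\C{A}_t(K)$ and $\C{A}_t(K')$ hold,
\[
\frac{\phi(\m{E}^K)\,\phi(\m{E}^{K'})}{\phi(\m{0})}\le
e^{|K\cap K'|+o(\lambda)}\,\phi(\m{E}^K+\m{E}^{K'})\;.
\]
\end{lemma}

\begin{proof}
Fix the point and drop the subscript $t$. Let $\m{Z}_J$ denote the rows of
$\m{Z}$ indexed by $J$. The quantity $\phi(\m{B})$ is the value at $\m{Y}$ of a
Gaussian density on $n\times t$ matrices. Its covariance operator $\Gamma$ does
not depend on $\m{B}$, and its mean is a fixed matrix plus $\m{BZ}$. Completing
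the square, we find that the left side equals
\[
\phi(\m{E}^K+\m{E}^{K'})\,
\exp\langle\m{E}^K\m{Z},\,\Gamma^{-1}(\m{E}^{K'}\m{Z})\rangle\;.
\]
It remains to bound the inner product.

Let $\m{M}=\m{Z}_L\tr\m{Z}_L+\sigma^2\m{I}$. Let $\Gamma_0$ be the operator that
multiplies each row indexed by $L\cap R$ by $\m{M}$, and every other row by
$\sigma^2$. Arrange the Gaussian entries in an $(L\cap R)\times(L\setminus R)$
matrix $\Xi$. They contribute $\Xi\m{Z}_{L\setminus R}$ to the rows in $L\cap R$
and $\Xi\tr\m{Z}_{L\cap R}$ to the rows in $L\setminus R$. Since
$\|\m{Z}_{L\setminus R}\|\le1$ and
$\|\m{Z}_{L\cap R}\|\le\sqrt{|R|\ell}=O(n^{-6\zeta})$, we have
$\|\Gamma-\Gamma_0\|=O(n^{-6\zeta})$. Both operators are at least $\sigma^2$
times the identity. Also, $\|\m{E}^K\m{Z}\|_F^2=O(\sqrt n)$ by (\ref{row}), and
likewise for $K'$. So replacing $\Gamma$ by $\Gamma_0$ changes the inner product
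by $O(n^{1/2-6\zeta})=o(\lambda)$.

After this replacement only the rows $i\in K\cap K'$ contribute. By
(\ref{small}), at most $10pT/\ell=O(n^{1/2-76\zeta})$ of them lie outside $L$,
and by (\ref{row}) each of these contributes $O(1)$.

For $i\in K$, the transpose of row $i$ of $\m{E}^K\m{Z}$ is
$\m{Z}\tr\m{v}-\m{r}_i$, where $\m{r}_i\tr$ is row $i$ of
$(\m{S}^0[K]+\m{I})\m{Z}_K$. The event $\C{A}(K)$ implies
\[
\sum_{i\in K}\|\m{r}_i\|^2=O(n^{1/2-97\zeta})
\]
and
\[
(\m{v}\tr\m{ZM}^{-1}\m{Z}\tr\m{v})^{1/2}=
\max\{\m{v}\tr\m{x}:\m{x}\in X_t,\ \|\m{x}\|_{(t)}\le1\}\le1\;.
\]
The same holds for $K'$. Hence the rows in $K\cap K'\cap L$ contribute at most
\[
\sum_{i\in K\cap K'}\Big(1+\frac{\|\m{r}_i\|}{\sigma}\Big)
\Big(1+\frac{\|\m{r}'_i\|}{\sigma}\Big)\le|K\cap K'|+O(n^{1/2-48\zeta})\;,
\]
by the Cauchy--Schwarz inequality. All the error terms are $o(\lambda)$.
\end{proof}

Lemma \ref{pair} lowers the coefficient $\beta$ in (\ref{moment}) to $1$, at the
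price of a factor $e^{o(\lambda)}$. That factor is harmless in the following
large deviation estimate.

\begin{proposition}\label{flat}
Fix $\alpha\in(0,1)$, and let $0\le t<T$. Let $\m{w}$ be a function of $\m{Y}_t$
with $0\le w_j\le b$ for all $j$ and $\|\m{w}\|^2\le1/\gamma$. Then
\[
\PP\big(\C{A}_t(K)\mbox{ and }\m{v}\tr\m{w}\ge\sqrt\theta+\alpha\big)\le
e^{-\alpha\lambda/2}\;.
\]
\end{proposition}

\begin{proof}
Form $R\supseteq K$ by adding each other vertex independently with probability
$(\delta-\rho)/(1-\rho)$. The procedure does not see $R$. Each vertex lies in
$R$ with probability $\delta$, and given $R$, the set $K$ contains each of its
vertices independently with probability $\rho/\delta$.

Let $\eta=\alpha/4$, and consider the inequalities
\begin{equation}\label{Rgood}
|R|\le(1+\eta)\delta n\;,\qquad
\sum_{j\in R}w_j^2\le(1+\eta)\delta/\gamma\;.
\end{equation}
On $\C{A}_t(K)$ we have $\sum_{j\in K}w_j^2\le b^2|K|=o(\delta)$. Given $K$, the
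set $R\setminus K$ is independent of $\m{w}$. By Chernoff's bound, the
probability that $\C{A}_t(K)$ holds and (\ref{Rgood}) fails is at most
$e^{-\Omega(\delta n)}+e^{-\Omega(\delta/b^2)}\le e^{-\sqrt n}$.

Condition on a set $R$ satisfying the first inequality of (\ref{Rgood}). Let
$a_j=\lambda w_j1[j\in R]$ if the second one holds, and $\m{a}=\m{0}$ otherwise.
Thus $\m{a}$ is a function of $\m{Y}_t$, with
$\|\m{a}\|^2\le A^2:=(1+\eta)\lambda^2\delta/\gamma$. We will estimate
\[
\Lambda:=\EE\Big[1[\C{A}_t(K)]\prod_{j\in K}(1+a_j)\;\Big|\;R\Big]\;.
\]
For $J\subseteq R$ put $\m{a}^J=\prod_{j\in J}a_j$ and
\[
h_J=\EE_K\big[1[J\subseteq K]\,1[\C{A}_t(K)]\,\phi(\m{E}^K)\big]\;,
\]
where $\EE_K$ averages over $K$ given $R$, with $(\m{S}^0,\m{Y}_t)$ held fixed
as arguments. On $\C{A}_t(K)$ no censoring has occurred, and this event depends
only on $K$, $\m{Y}_t$ and $\m{S}^0[R]$. So Part 1 of Lemma \ref{mass} gives
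\[
\Lambda\le e^{o(\lambda)}\sum_{J}\int\m{a}^Jh_J\;.
\]
We have $\sum_{|J|=r}(\m{a}^J)^2\le A^{2r}/r!$. Hence, by the Cauchy--Schwarz
inequality,
\begin{equation}\label{CS}
\Lambda\le e^{o(\lambda)}\sum_{r\ge0}
\Big(\frac{A^{2r}}{r!}\int\phi(\m{0})\Big)^{1/2}
\Big(\sum_{|J|=r}\int\frac{h_J^2}{\phi(\m{0})}\Big)^{1/2}.
\end{equation}

Let $K'$ be an independent copy of $K$ given $R$. Then $|K\cap K'|$ is binomial
with parameters $|R|$ and $\rho^2/\delta^2$. Put
$H=(1+\eta)e\kappa^2/\delta$. Lemma \ref{pair} and Part 2 of Lemma \ref{mass}
imply
\[
\sum_{|J|=r}\int\frac{h_J^2}{\phi(\m{0})}\le
e^{o(\lambda)}\,\EE\Big[\binom{|K\cap K'|}{r}e^{|K\cap K'|}\Big]\le
e^{o(\lambda)}\,e^H\,\frac{H^r}{r!}\;,
\]
uniformly in $r$. Now $H=o(\lambda)$ and $A\sqrt H=(1+\eta)\lambda\sqrt\theta$.
Substituting in (\ref{CS}) and using Part 2 of Lemma \ref{mass} again, we get
\[
\Lambda\le\exp\big((1+\eta)\lambda\sqrt\theta+o(\lambda)\big)\;.
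\]
Since $a_j\le\lambda b=o(1)$, the inequalities (\ref{Rgood}) imply
$\prod_{j\in K}(1+a_j)\ge\exp((1-o(1))\lambda\m{v}\tr\m{w})$. By Markov's
inequality, the probability in the statement is at most
$e^{-(\alpha-\eta-o(1))\lambda}+e^{-\sqrt n}$.
\end{proof}

\subsection{Completion of the proof.}

\begin{proof}[Proof of Part 1 of Theorem \ref{main}]
Let $\C{G}$ be the event that (\ref{lev}), (\ref{sparse}) and (\ref{regular})
hold. It has probability $1-o(1)$. Every output vertex $j$ has $\ell_j(T)=1$,
while $10pT<1$. So on $\C{G}$ no output vertex of the censored process belongs
to $K$. It remains to prove that $\Psi_T(K)\le1$ with probability $1-o(1)$,
since the censored and true processes then agree.

{\bf Case 1:} $k\le n^{1/2-10\zeta}$. With probability $1-o(1)$ we have
$|K|\le2n^{1/2-10\zeta}$. Taking $J=K$ in (\ref{sparse}) and using
(\ref{small}) then gives
\[
\Psi_T(K)^2\le\sigma^{-2}p\,(10T+|K|)\log n=o(1)\;.
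\]

{\bf Case 2:} $k>n^{1/2-10\zeta}$. Now $T\le2n^{1/2-90\zeta}=o(\lambda)$. Let
$\alpha=(1-\sqrt\theta)/3$. For each $t<T$, choose an $\alpha$-net of the unit
sphere of the Euclidean space $(X_{t+1},\|\cdot\|_{(t+1)})$. It can be taken to
have at most $(3/\alpha)^T$ points, each of which is a function of $\m{Y}_t$.

Suppose that $\C{G}$ holds and that $\Psi_t(K)\le1<\Psi_{t+1}(K)$ for some
$t<T$. Then $\C{A}_t(K)$ holds. Since $\sum_{j\in K}|x_j|$ is a seminorm, some
point $\m{x}$ of the net satisfies $\sum_{j\in K}|x_j|\ge1-\alpha$. Let
\[
J=\{j\in K:|x_j|>b\mbox{ or }j\notin L_{t+1}\}\;,\qquad
s=\sum_{j\in J}|x_j|\;.
\]
By (\ref{lev}), $|J|\le s/b+10pT/\ell$. As $\|\m{x}\|\le1/\sigma$, it follows
from (\ref{sparse}) and (\ref{small}) that
\[
s^2\le\frac{\log n}{\sigma^2}
\Big(10pT+\frac{10p^2T}{\ell}+\frac{p}{b}\,s\Big)=o(1)\,(1+s)\;.
\]
Hence $s\le\alpha$. Define $w_j=|x_j|\,1[j\in L_{t+1},\ |x_j|\le b]$. Then
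\[
\gamma\|\m{w}\|^2\le\|\m{x}\|_{(t+1)}^2=1\qquad\mbox{and}\qquad
\m{v}\tr\m{w}\ge1-2\alpha=\sqrt\theta+\alpha\;.
\]
By Proposition \ref{flat} and a union bound over $t$ and the net, this situation
has probability at most $T(3/\alpha)^Te^{-\alpha\lambda/2}=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $m=\lfloor n^{1-\epsilon}/k\rfloor$, and output $m$ vertices drawn
independently from the distribution $\m{x}$. If $\m{v}\tr\m{x}>1/m$, one of them
lies in $K$ with probability at least $1-1/e$. So by Part 1,
$\m{v}\tr\m{x}\le1/m$ with probability $1-o(1)$. A first moment bound gives
$\omega(G-K)\le2\log_2n+1$ with probability $1-o(1)$. The Motzkin--Straus
theorem for $G-K$ now yields
\[
\m{x}\tr\m{Ax}\le1-\frac1{2\log_2n+1}+\frac2m\le1-\frac1{3\log_2n}\;,
\]
because $m=\Omega(n^{1/2-\epsilon})$. For the last assertion, note that the
uniform distribution on a clique $C$ has $\m{x}\tr\m{Ax}=1-1/|C|$.
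\end{proof}

\section{Matching methods.}

Given $K$, the entries of $\m{Q}$ at the pairs $e=\{i,j\}$ have the form
\[
Q_e=1[e\subseteq K]+\xi_e\;,
\]
where the $\xi_e$ are independent and centered, with
$\EE\exp(u\xi_e)\le\exp(\gamma u^2/2)$ for all $u$. We count products with
$\m{Q}$, each of which costs two calls.

\subsection{Above the threshold.}

The first stage sums signed trees, in the spirit of \cite{DM,HS}, and uses color
coding \cite{AYZ} to compute the sum. The second stage thresholds repeatedly on
fresh vertices, as in \cite{DGP}.

\begin{proof}[Proof of Part 2 of Theorem \ref{main}]
Choose $\eta>0$ with $(1-\eta)e\kappa^2>\gamma$. Let $u$ be a large constant,
and let $h$ be a constant integer that is large in terms of $u$. Put
$r=\lceil\log_2\log n\rceil$. Take disjoint vertex sets $V_0,\ldots,V_r$ with
$|V_0|\sim(1-\eta)n$ and $|V_j|=\lfloor\eta2^{-j}n\rfloor$ for $j\ge1$. Divide
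$V_0$ into $h^2$ color classes of equal size. With probability $1-o(1)$, the set
$K$ occupies a fraction $(1+o(1))\rho$ of each color class and of each $V_j$. We
condition on such a $K$.

{\bf Stage 1.} Call a tree on vertices of $V_0$ \emph{colorful} if its vertices
have distinct colors. For $i\in V_0$, let $F_i$ be the sum of
$\prod_{e\in\tau}Q_e$ over the colorful trees $\tau$ that have $h$ edges and
contain $i$. Let $F_i=0$ for $i\notin V_0$. By Cayley's formula, the number of
terms in $F_i$ is
\[
N=\binom{h^2-1}{h}\Big(\frac{|V_0|}{h^2}\Big)^h(h+1)^{h-1}.
\]

To compute $\m{F}$, let $F^I_i$ be the corresponding sum over the colorful trees
that contain $i$ and have color set $I$. Suppose that $i$ has color $c\in I$. If
$I=\{c\}$, then $F_i^I=1$. Otherwise fix another color $c'\in I$ and split off
the branch at $i$ that contains $c'$. This gives
\[
F^I_i=\sum_{I':\;c'\in I'\subseteq I\setminus\{c\}}
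F_i^{I\setminus I'}\,(\m{QF}^{I'})_i\;.
\]
So at most $2^{h^2}$ products determine $\m{F}$.

Expand each $\prod_{e\in\tau}Q_e$ in the orthogonal monomials
$\prod_{e\in D}\xi_e$, where $D\subseteq\tau$ and all edges of $\tau\setminus D$
lie inside $K$. In $\m{v}\tr\m{F}$, consider the nonempty $D$ having $a$
vertices outside $K$ and $d$ vertices in $K$. There are
$O(n^ak^d)=O(k^{2a+d})$ of them, each with coefficient $O(k^{h+1-a-d})$.
Moreover $d\ge1$, since $\tau$ is connected and meets $K$. Therefore
\[
\EE\,\m{v}\tr\m{F}\sim(1-\eta)k\rho^hN=\Theta(k^{h+1})\;,\qquad
\mathrm{Var}(\m{v}\tr\m{F})=O(k^{2h+1})\;.
\]
For a single $F_i$, let $a$ and $d$ count the vertices of $D$ other than $i$.
The same calculation shows that these $D$ contribute $O(k^{2h-d})$ to
$\EE F_i^2$, so $\EE F_i^2=O(n^h)$. If $i\notin K$, then $d=0$ forces $D=\tau$,
and hence $\EE F_i^2\le(1+o(1))\gamma^hN$. Thus
$\EE\|\m{F}\|^2\le(1+o(1))n\gamma^hN$.

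By the inequalities of Chebyshev and Markov, with probability at least
$1-1/h-o(1)$ the vector $\m{x}^0=\m{F}/\|\m{F}\|$ satisfies
$\m{v}\tr\m{x}^0>0$ and
\[
(\m{v}\tr\m{x}^0)^2\ge\frac{(1-\eta)^2\kappa^2\rho^{2h}N}{2h\gamma^h}\ge
c_0\,h^{-5/2}\Big(\frac{(1-\eta)e\kappa^2}{\gamma}\Big)^h.
\]
The last step uses Stirling's formula, and $c_0>0$ does not depend on $h$. For
large $h$ we obtain $\m{v}\tr\m{x}^0\ge2u$.

{\bf Stage 2.} For $j=1,\ldots,r$, let
\[
B_j=\{i\in V_j:(\m{Qx}^{j-1})_i\ge2^{j-1}u\}\;,
\]
and let $\m{x}^j$ be the indicator vector of $B_j$, scaled to have norm one. The
entries of $\m{Q}$ used to define $B_j$ are independent of $\m{x}^{j-1}$.

Suppose that $\m{v}\tr\m{x}^{j-1}\ge2^ju$. Then each vertex of $V_j$ lies in the
symmetric difference of $B_j$ and $K\cap V_j$ with probability at most
$\pi_j^2$, where $\pi_j=\exp(-4^ju^2/(16\gamma))$. So with probability at least
$1-2\pi_j$, the set $B_j$ contains all but a fraction $\pi_j$ of $K\cap V_j$ and
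at most $\pi_jn$ other vertices. If $u$ and $n$ are large, this implies, for
every $j\le r$,
\[
\m{v}\tr\m{x}^j\ge\frac{\eta\,2^{-j-1}\kappa}{\sqrt{\pi_j+2\rho}}\ge2^{j+1}u\;.
\]
At the last step $\pi_rn<1$, and so $B_r=K\cap V_r$.

One more product, with the indicator vector of $B_r$, recovers the rest of $K$.
Indeed, with probability $1-o(1)$, a vertex $i\notin V_r$ lies in $K$ exactly
when $\sum_{j\in K\cap V_r}Q_{ij}\ge|K\cap V_r|/2$. The total failure
probability is at most $1/h+2\sum_j\pi_j+o(1)<\epsilon$.
\end{proof}

\subsection{Below the threshold.}

\begin{proof}[Proof of Part 3 of Theorem \ref{main}]
Let $m=\lceil10^5\gamma\log n\rceil$. Read the columns of $\m{Q}$ indexed by a
fixed set $U$ of $\lceil2m/\rho\rceil=o(n)$ vertices. With probability $1-o(1)$
we have $|K\cap U|\ge m$ and $|K\setminus U|\ge k/2$. Find by exhaustive search
an $m$-set $J\subseteq U$ that maximizes $\sum_{e\subseteq J}Q_e$.

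Outside an event of probability $2n^m\exp(-m^2/(10^4\gamma))=o(1)$, the sum of
the $\xi_e$ over the pairs of any $m$-set has absolute value at most $m^2/100$.
Comparing $J$ with an $m$-subset of $K\cap U$ gives
$\binom{|J\cap K|}2\ge\binom m2-m^2/50$, and so $|J\cap K|\ge0.9m$.

For $i\notin U$, the entries $Q_{ij}$ are independent of the choice of $J$ given
$K$. By a union bound, with probability $1-o(1)$ the test
$\sum_{j\in J}Q_{ij}\ge m/2$ identifies $K\setminus U$. A product with the
indicator vector of this set then identifies $K\cap U$, as above.
\end{proof}

\section{Conclusions.}

For gradients with a fixed Gaussian perturbation of relative size $\sigma$, we
have located the size at which a planted clique becomes easy for first-order
methods, and determined the exponent of their complexity below that size.
Neither answer depends on the regularizer. In particular, when
$k\le\kappa\sqrt n$ with $\kappa<1/\sqrt e$, no choice of $\Phi$ leads to the
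clique in $n^{1/2-\epsilon}$ gradient evaluations, however small the fixed error
level is.

The result has three limitations. First, it counts oracle calls, so it does not
bound the running time of algorithms that read individual entries of $\m{A}$.
Second, Proposition \ref{local} needs $\sigma$ to be fixed and the error to
persist between queries. We have not treated errors that decay polynomially in
$n$, or that can be averaged out by repetition. Third, the method attaining the
threshold uses the gradients of (\ref{P}) but is not an ascent method. Whether a
standard ascent method reaches the threshold with one of the regularizers of
\cite{HR} remains open.

\end{document}
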